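\documentclass{amsart}
\usepackage{amssymb,algorithm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[Merit function or cycle]{Merit function or cycle: a dichotomy for linear first-order methods in heterogeneous block-coordinate schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

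\begin{abstract}
Some block-coordinate schemes for blind imaging update each block with a different algorithm. We study which algorithms can be used in this way, among linear first-order splitting methods with constant coefficients, positive effective steplength, and a finite, stable, controllable memory that vanishes at stationary points. To each method and its curvature bounds we attach a number, the margin, given by one semidefinite program. Methods with positive margin have a quadratic merit function and can be combined freely: bounded iterates converge to a stationary point of any Kurdyka--\L{}ojasiewicz objective that meets the curvature bounds. A method with negative margin has a periodic orbit, whether the other blocks are minimized exactly or updated by any method of the class, itself included. If the method is designed for convex terms, the orbit occurs on a smooth strongly convex function. In these counterexamples every term may depend on all blocks, and the dimension and the number of blocks depend on the method. At margin zero we show only that no uniform complexity bound holds. As applications, we obtain the exact steplength range of a recent Plug-and-Play scheme, a frequency test for inertial methods with any finite memory, and periodic orbits of Douglas--Rachford block updates for every steplength.
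\end{abstract}
\maketitle

\section{Introduction}

Blind deconvolution and blind super-resolution estimate an image $x$ and a kernel $\theta$ from a single observation. A typical variational model is
\begin{equation}\label{eq:blind}
\min_{x,\theta}\ f(x,\theta)+\phi(x)+\iota_\Omega(\theta),
\end{equation}
where $f$ measures the fit to the data, $\phi$ is an image prior, and $\iota_\Omega$ is the indicator function of a closed convex set of kernels. Such problems are usually solved one variable at a time. Since the two subproblems have little in common, it is natural to give each its own algorithm. Cannas et al.~\cite{source} do so for the super-resolution of clinical MRI with a Plug-and-Play prior. They update the image by the forward-reflected-backward step
\begin{equation}\label{eq:frb}
x_{k+1}=\prox_{\alpha f(\cdot,\theta_k)}\big(x_k-\alpha\nabla\phi(x_k)+\rho(\nabla\phi(x_{k-1})-\nabla\phi(x_k))\big),
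\end{equation}
and the kernel by a projected gradient step with line search. They prove convergence by means of a merit function, namely the objective plus a quadratic term in the last displacement, and they point out that heterogeneous schemes have received little attention.

Each new combination of algorithms has so far required a proof of its own, and the failure to find a merit function has implied nothing. The difficulty is that a method with memory carries information about a function which the other blocks have since changed. This leaves a basic question: which first-order methods can serve as block solvers, and can a method do so without having a merit function?

\medskip
\textit{Contributions.} We consider linear splitting methods with constant coefficients, any number of gradient and proximal calls, and any finite memory, subject to Assumption~\ref{ass:method}. To such a method $\cM$, together with the curvature bounds on the terms it calls, we associate a \emph{margin} $\gamma$. It is the value of a semidefinite program that involves one step of $\cM$ and no other block. We prove the following.
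\begin{itemize}
\item[\textit{(i)}] Methods with $\gamma>0$ can be combined with one another, with exact minimization of strongly convex blocks, and with the line search step of \cite{source}. Bounded iterates converge to a stationary point if the objective has the Kurdyka--\L{}ojasiewicz (KL) property (Theorem~\ref{thm:conv}).
\item[\textit{(ii)}] A method with $\gamma<0$ has a periodic orbit with any prescribed partner on the other blocks: exact minimization, another linear method, or $\cM$ itself. If the curvature bounds describe convex terms, the objective can be taken smooth and strongly convex (Theorem~\ref{thm:cycle}). This is the main result.
\item[\textit{(iii)}] When the partner is the line search step, two blocks suffice for a periodic orbit, on an objective that need not be convex. In that setting the best complexity constant is exactly $1/\gamma$ if $\gamma>0$, and it is infinite otherwise (Theorem~\ref{thm:two}).
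\end{itemize}
Thus, if $\gamma\ne0$, a quadratic merit function exists whenever convergence is guaranteed at all. Moreover, assuming the objective to be strongly convex, rather than convex in each block and KL, does not enlarge the admissible range of parameters (Corollary~\ref{cor:main}).

These statements are worst-case ones. In (ii) and (iii) every term of the splitting may depend on the other blocks, and the dimension and the initialization are chosen by the construction. In (ii) so is the number of blocks. We do not decide whether the iterates converge when $\gamma=0$.

\medskip
\textit{Related works.} Sufficient conditions are known for proximal alternating schemes \cite{ABS,BST}, for their inertial versions \cite{XuYin,PockSabach,Ochs,SunHB}, and for schemes with nested or different inner solvers \cite{GSS,source}. Our proof of (i) follows the KL argument of \cite{ABS,BST}, with the auxiliary point used in \cite{BLPPR,source}. To our knowledge, no matching necessary condition was available for a general class of block solvers.

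Semidefinite programs for worst-case analysis originate in \cite{DT,THG,LRP}. They were used to search for Lyapunov functions in \cite{TVL,UBTG}, and to bound finitely many sweeps of cyclic methods in \cite{KGHN}. A failed search of this kind excludes only the Lyapunov functions in the family searched. Cycles of single-block methods, including rotations on roots of unity, are constructed in \cite{GDT,GTD}. Whether cycles and Lyapunov functions cover all heavy-ball parameters was asked in \cite{riddles}; see \cite{PVT} for recent progress. With a single block, information from arbitrarily old iterations remains valid. Our point is that the other blocks can erase this information, even on a strongly convex function, so that one step decides the matter.

Lemma~\ref{lem:dual} is a storage function argument in the sense of Willems \cite{Willems}, combined with the direct sums used in performance estimation. The quadratic in Proposition~\ref{prop:embed} is inspired by the slow instance of cyclic coordinate descent in \cite{SunYe}. The classical cycles of Powell \cite{Powell} concern exact minimization of nonconvex functions.

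\medskip
\textit{Contents.} Section~\ref{sec:model} describes the problems and the methods. Section~\ref{sec:crit} introduces the margin and proves the main results. Section~\ref{sec:app} applies them to specific algorithms, and Section~\ref{sec:concl} lists what remains open.

\section{The considered model}\label{sec:model}

We deal with the problem
\begin{equation}\label{eq:problem}
\min_{z=(z^1,\dots,z^m)}\ F(z)\equiv f(z)+\sum_{i=1}^m g_i(z^i).
\end{equation}

\begin{assumption}\label{ass:problem}
The function $f$ has a locally Lipschitz gradient. Each $g_i$ is proper, has a closed domain and is continuous on it. The function $F$ is bounded from below.
\end{assumption}

We write $\partial$ for the limiting subdifferential and call $z$ stationary if $0\in\partial F(z)$. The function $F$ is KL if, for each $z_*\in\operatorname{dom}\partial F$, there is a continuous concave $\varphi:[0,\upsilon)\to[0,\infty)$, of class $C^1$ on $(0,\upsilon)$, with $\varphi(0)=0$ and $\varphi'>0$, such that
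\begin{equation}\label{eq:KL}
\varphi'(F(z)-F(z_*))\,\dist(0,\partial F(z))\ge1
\end{equation}
for all $z$ near $z_*$ with $0<F(z)-F(z_*)<\upsilon$. Globally subanalytic lower semicontinuous functions are KL \cite{BDLS}.

For $-\infty<\mu\le0<L\le\infty$, let $\cF_{\mu,L}$ be the class of proper lower semicontinuous $h$ such that $h-\frac\mu2\|\cdot\|^2$ is convex and, if $L<\infty$, such that $h$ is finite and $\frac L2\|\cdot\|^2-h$ is convex. In the latter case $\nabla h$ is Lipschitz continuous.

A \emph{linear method} acts on a sum $h=h_1+\dots+h_p$ on $\R^n$, with $h_j\in\cF_{\mu_j,L_j}$. The bounds $\mu_j,L_j$ are part of the method, while $n$ is arbitrary. The method has a state $\xi=(\xi_1,\dots,\xi_q)\in(\R^n)^q$, with $q\ge0$, and makes $s$ calls. Call $a$ is addressed to the term $j(a)$, and every term is called. One \emph{step} from $(x,\xi)$, with $x\in\operatorname{dom}h$, is
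\begin{equation}\label{eq:step}
\begin{aligned}
y_a&=x+C_a\xi-\sum_{b\le a}D_{ab}u_b,\qquad u_a\in\partial h_{j(a)}(y_a),\qquad a=1,\dots,s,\\
x^+&=x+C_0\xi-D_0u,\qquad \xi^+=A\xi-Bu.
\end{aligned}
\end{equation}
Here $A,B,C_a,D,D_0$ are fixed real matrices, acting on lists of vectors by linear combination. Call $a$ is a gradient evaluation if $D_{aa}=0$ and a proximal step if $D_{aa}>0$. For a list $v=(v_1,\dots,v_p)$ we put $Ev=(v_{j(1)},\dots,v_{j(s)})$.

\begin{assumption}\label{ass:method}\leavevmode
\begin{itemize}
\item[\textit{(i)}] $D_{aa}\ge0$ and $1+D_{aa}\mu_{j(a)}>0$ for all $a$. At most one term has $L_j=\infty$. All calls to such a term are proximal, and $x^+$ is one of its call points $y_a$.
\item[\textit{(ii)}] $DEv$, $D_0Ev$ and $BEv$ vanish whenever $\sum_jv_j=0$. In particular, we may write $D_0Ev=\bar D\sum_jv_j$ and $BEv=\bar B\sum_jv_j$.
\item[\textit{(iii)}] The spectral radius of $A$ is less than one, the pair $(A,\bar B)$ is controllable, and $T(1)>0$, where $T(\zeta)=\bar D+C_0(\zeta I-A)^{-1}\bar B$.
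\end{itemize}
\end{assumption}

All linear methods below are understood to satisfy Assumption~\ref{ass:method}.

\begin{remark}
Item (i) ensures that the step exists and is unique. Item (ii) says that a stationary point with zero state is left fixed. The number $T(1)$ is the effective steplength on an affine function. If $\xi$ lists the last $q$ displacements, (iii) just requires $\bar D>0$ and that the momentum dies out when all gradients are zero. The class includes forward-backward, heavy-ball and Nesterov steps with constant parameters, and fixed numbers of inner iterations of these. It also includes \eqref{eq:frb}, with $\xi=x_k-x_{k-1}$, calls to $\phi$ at $x-\xi$ and $x$, and a proximal call to $f(\cdot,\theta_k)$.
\end{remark}

The schemes we study are described in Algorithm~\ref{alg}. Rule (P) is the kernel update of \cite{source}. A problem is \emph{admissible} for a scheme if Assumption~\ref{ass:problem} holds and each block meets the requirement of its rule for all values of the other blocks. The splitting in rule (L) may depend on the block and on the values of the other blocks.

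\begin{algorithm}
\caption{Heterogeneous cyclic block-coordinate scheme}\label{alg}
\raggedright
Choose $z_0\in\operatorname{dom}F$, one rule for each block, and the initial states.\\
{\sc For} $k=0,1,\dots$ and $i=1,\dots,m$, set $F_k^i=F(z_{k+1}^1,\dots,z_{k+1}^{i-1},\cdot\,,z_k^{i+1},\dots,z_k^m)$ and compute $z_{k+1}^i$ by the rule of block $i$:
\begin{itemize}
\item[(L)] Take one step of a linear method from $(z_k^i,\xi_k^i)$. It is required that $F_k^i=\sum_jh_j$ with $h_j\in\cF_{\mu_j,L_j}$.
\item[(E)] Minimize $F_k^i$. It is required that $F_k^i$ be strongly convex with a fixed modulus.
\item[(P)] It is required that $g_i=\iota_\Omega$ with $\Omega$ closed and convex. Let $\alpha_\theta>0$ and $\beta,\nu\in(0,1)$ be fixed. Put $\theta=z_k^i$, let $w$ be the current partial gradient of $f$, and set $\hat\theta=\mathrm{proj}_\Omega(\theta-\alpha_\theta w)$ and $d=\hat\theta-\theta$. Take the first $\lambda\in\{1,\beta,\beta^2,\dots\}$ with $F_k^i(\theta+\lambda d)\le F_k^i(\theta)+\nu\lambda\langle w,d\rangle$. Keep whichever of $\hat\theta$ and $\theta+\lambda d$ has the smaller value.
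\end{itemize}
\end{algorithm}

\section{The proposed criterion}\label{sec:crit}

Fix a linear method $\cM$. The \emph{increment} $\Delta$ and the \emph{residual} $r\ge0$ of a step \eqref{eq:step} are defined by
\[
\Delta=h(x^+)-h(x),\qquad r^2=\|\xi\|^2+\min\Big\{\|u-Ev\|^2:\ \sum_jv_j=0\Big\}.
\]
Replacing $h_j$ by $h_j-\langle v_j,\cdot\rangle$, with $\sum_jv_j=0$, turns $u$ into $u-Ev$. By Assumption~\ref{ass:method}(ii), it changes none of $h,y_a,x^+,\xi^+,r$. We may therefore suppose that $r^2=\|\xi\|^2+\|u\|^2$, and then $\|y_a-x\|$, $\|x^+-x\|$ and $\|\xi^+\|$ are $O(r)$. The smooth terms have Lipschitz gradients, and a term with $L_j=\infty$ is called at $x^+$. Hence
\begin{equation}\label{eq:res}
\|x^+-x\|+\|\xi^+\|+\dist(0,\partial h(x^+))\le Cr,
\end{equation}
where $C$ depends only on $\cM$.

Let $G(\xi)=(\langle\xi_l,\xi_{l'}\rangle)_{l,l'}$ be the Gram matrix of the state. We call a step \emph{balanced} if $G(\xi^+)=G(\xi)$. The \emph{margin} of $\cM$ is
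\begin{equation}\label{eq:margin}
\gamma=\inf\{-\Delta/r^2:\ \text{balanced steps with }r>0,\text{ in any dimension}\}.
\end{equation}
The steady state of $\cM$ on a nonconstant affine function is such a step, so $\gamma<\infty$.

We need three more notions. A term $h_j$ is \emph{regular} if it is real analytic and the eigenvalues of its Hessian stay in a compact subinterval of $(\mu_j,L_j)$. A step is regular if all its terms are. A \emph{cycle} is a periodic sequence of consecutive steps $(x_k,\xi_k)\to(x_{k+1},\xi_{k+1})$, where the terms $h_{k,j}$ are allowed to change from step to step. Throughout, $\ell_0$ is a fixed number with $0<\ell_0<\min_jL_j$.

The first lemma relates the margin to cycles and to merit functions.

\begin{lemma}\label{lem:dual}
For every $c\in\R$ the following statements are equivalent.
\begin{itemize}
\item[(a)] $c\le\gamma$.
\item[(b)] Over one period of any regular cycle with $\xi_0=0$, we have $\sum_k(\Delta_k+cr_k^2)\le0$.
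\item[(c)] There is a symmetric matrix $P$ such that, with $V(\xi)=\langle P,G(\xi)\rangle$, every step satisfies
\begin{equation}\label{eq:merit}
h(x^+)+V(\xi^+)\le h(x)+V(\xi)-cr^2.
\end{equation}
\end{itemize}
If $c>0$, the matrix $P$ is positive definite.
\end{lemma}

\begin{proof}
Clearly (c) implies (a) and (b). We show that each of (a) and (b) implies
\begin{itemize}
\item[(d)] $\Delta+cr^2\le0$ for all regular balanced steps,
\end{itemize}
and that (d) implies (c). That (a) implies (d) is immediate, since $r=0$ gives $x^+=x$.

Three operations map regular steps to regular steps. An isometry of $\R^n$, acting on $\xi$ and $u$ through its linear part, preserves $\Delta$, $r$ and $G$. The scaling $h_j\mapsto\lambda^2h_j(\cdot/\lambda)$ multiplies $\Delta$, $r^2$ and $G$ by $\lambda^2$. The direct sum of two steps, with terms $h_j(y)+h_j'(y')$ on $\R^n\times\R^{n'}$, adds these quantities.

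We can also \emph{steer} any state to any other by $q$ regular steps. Indeed, the terms $h_j(y)=\frac\epsilon2\|y-x\|^2+\frac1p\langle v,y\rangle$ are regular for small $\epsilon>0$. They give $\xi^+=A_\epsilon\xi-B_\epsilon v$, where $(A_\epsilon,B_\epsilon)\to(A,\bar B)$ as $\epsilon\to0$, and controllability is an open condition.

Suppose that (d) fails for some step. As the step is balanced, $\xi^+=U\xi$ for an orthogonal map $U$ of $\R^n$, so it can be followed by isometric copies of itself. Steer $0$ to $\xi$, take $K$ such steps, and finish with the image under $U^K$ of a fixed path steering $\xi$ to $0$, suitably translated. The two steering paths contribute an amount independent of $K$. For large $K$ we thus obtain a path from some $(x',0)$ to some $(x'',0)$ along which $\sum(\Delta_k+cr_k^2)>0$. Its image under $y\mapsto x'+x''-y$ leads from $(x'',0)$ back to $(x',0)$ with the same sum. Hence (b) fails.

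Now assume (d). Consider the set of pairs $(G(\xi^+)-G(\xi),\tau)$ with $\tau\le\Delta+cr^2$, over all regular steps. By scaling and direct sums, it is a convex cone. It does not contain $(0,1)$, so it lies in a half-space $\{(Z,\tau):\langle P,Z\rangle+\lambda\tau\le0\}$ with $(P,\lambda)\neq0$. Letting $\tau\to-\infty$ gives $\lambda\ge0$. Every symmetric $Z$ has the form $G(\xi')-G(\xi)$, and it is realized by the direct sum of the steps that steer $\xi$ to $\xi'$. Therefore $\lambda=0$ would force $P=0$. We may take $\lambda=1$, which proves \eqref{eq:merit} for regular steps.

Consider an arbitrary step. If $L_j=\infty$, replace the convex function $h_j-\frac{\mu_j}2\|\cdot\|^2$ by the maximum of the affine minorants supplied by the calls and of one more affine minorant that is almost exact at $x$. The step and the value $h_j(x^+)$ are unchanged, $h_j(x)$ changes arbitrarily little, and the new convex function is Lipschitz. Next replace each $h_j$ by $(1-\epsilon)h_j^\epsilon+\frac{\epsilon\ell_0}2\|\cdot\|^2$, where $h_j^\epsilon$ is its convolution with a Gaussian of variance $\epsilon$. These terms are regular. As $\epsilon\to0$ they converge locally uniformly, together with their gradients when $L_j<\infty$. By induction on $a$, all the pairs $(y_a,u_a)$ converge: a proximal call minimizes a uniformly strongly convex function, and then $y_a$ determines $u_a$. Passing to the limit gives (c).

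Finally, \eqref{eq:merit} with all $h_j=0$ reads $P\succeq A^TPA+cI$. Iterating, and using $A^k\to0$, we get $P\succeq cI$ when $c>0$.
\end{proof}

\begin{remark}\label{rem:sdp}
By \cite{THG}, finitely many triples $(y_i,u_i,f_i)$ are points, subgradients and values of a function in $\cF_{0,L}$ if and only if
\begin{equation}\label{eq:interp}
f_{i'}\ge f_i+\langle u_i,y_{i'}-y_i\rangle+\tfrac1{2L}\|u_i-u_{i'}\|^2\qquad\text{for all }i,i'.
\end{equation}
Apply this to each $h_j-\frac{\mu_j}2\|\cdot\|^2$ at $x=0$, at $x^+$ and at its call points. Requiring a subgradient at $x$ does not affect \eqref{eq:margin}, by the polyhedral replacement above. These inequalities, the constraints $G(\xi^+)=G(\xi)$ and $r^2=1$, and the cost $-\Delta$ are linear in the function values and in the Gram matrix of the state and the subgradients. Thus $\gamma$ is the value of a semidefinite program whose size depends only on $p$, $q$ and $s$.
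\end{remark}

\subsection{Convergence properties}
Inequality \eqref{eq:merit} involves no other block, so the merit functions of different methods can be added.

\begin{theorem}\label{thm:conv}
Apply Algorithm~\ref{alg} to an admissible problem, and suppose that every linear method used has positive margin. If $\{z_k\}$ is bounded and $F$ is KL, then $\{z_k\}$ has finite length and converges to a stationary point. The sequence is bounded if $F$ is coercive, and it converges $R$-linearly if $F$ is strongly convex.
\end{theorem}

\begin{proof}
For a block with rule (L), let $r_k^i$ be the residual and $V_k^i=V(\xi_k^i)\ge0$, where $V$ is given by Lemma~\ref{lem:dual} with $c=\gamma$. For rule (E) set $r_k^i=\|z_{k+1}^i-z_k^i\|$, for rule (P) set $r_k^i=\|d\|$, and in both cases set $V_k^i=0$. Let $\hat z_k^i=\hat\theta$ for rule (P) and $\hat z_k^i=z_{k+1}^i$ otherwise. Define
\[
H_k=F(z_k)+\sum_iV_k^i,\qquad r_k^2=\sum_i(r_k^i)^2.
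\]
No update increases $F+\sum_iV^i$. Hence $F(z_k)\le H_0$, which proves the claim on boundedness.

Assume that $\{z_k\}$ is bounded. Then so is $\{\hat z_k\}$, and $\nabla f$ has a Lipschitz constant $\Lambda$ on a ball containing all the points involved. We claim that, for some $c,C>0$,
\begin{equation}\label{eq:block}
\begin{gathered}
F_k^i(z_{k+1}^i)+V_{k+1}^i\le F_k^i(z_k^i)+V_k^i-c(r_k^i)^2,\qquad F_k^i(z_{k+1}^i)\le F_k^i(\hat z_k^i),\\
\|z_{k+1}^i-z_k^i\|+\|\hat z_k^i-z_k^i\|+\dist(0,\partial F_k^i(\hat z_k^i))+(V_{k+1}^i)^{1/2}\le Cr_k^i.
\end{gathered}
\end{equation}
For (L) this is \eqref{eq:res} and \eqref{eq:merit}. For (E) it follows from strong convexity. For (P), the projection gives $\langle w,d\rangle\le-\|d\|^2/\alpha_\theta$, and the descent lemma gives $\lambda\ge\min\{1,2\beta(1-\nu)/(\alpha_\theta\Lambda)\}$. Moreover, $-w-d/\alpha_\theta$ is normal to $\Omega$ at $\hat\theta$. These facts and the final choice in (P) yield \eqref{eq:block}.

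All the points used in sweep $k$ lie within $O(r_k)$ of $z_k$, and $\sum_ig_i$ is separable. Expanding $f$ to first order at $z_k$, we find
\[
F(z_{k+1})-F(\hat z_k)=\sum_i\big(F_k^i(z_{k+1}^i)-F_k^i(\hat z_k^i)\big)+O(r_k^2).
\]
Consequently, with a larger $C$,
\begin{equation}\label{eq:three}
H_{k+1}\le H_k-cr_k^2,\qquad \dist(0,\partial F(\hat z_k))\le Cr_k,\qquad H_{k+1}\le F(\hat z_k)+Cr_k^2.
\end{equation}
It follows that $H_k$ decreases to a limit $H_*$, that $r_k\to0$, and that $F(z_k)\to H_*$. The sequences $\{z_k\}$ and $\{\hat z_k\}$ have the same compact set of limit points. By continuity of $F$ on its closed domain, $F=H_*$ on this set and $F(\hat z_k)\to H_*$. By \eqref{eq:three}, the limit points are stationary.

Let $e_k=H_k-H_*$. If some $e_k$ is zero, the sequence is eventually constant. Otherwise we use \cite[Lemma 6]{BST}: if a KL function is constant on a compact set, then one $\varphi$ satisfies \eqref{eq:KL} uniformly near that set. For large $k$ there are two cases. Either $e_{k+1}\le2Cr_k^2$, or $F(\hat z_k)-H_*\ge e_{k+1}/2$, and then $\varphi'(e_{k+1}/2)Cr_k\ge1$ by concavity. In both cases the concave function $\psi(e)=2\varphi(e/2)+2\sqrt e$ satisfies $\psi'(e_{k+1})C'r_k\ge1$ for a fixed $C'$. Therefore
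\[
c\,r_{k+1}^2\le C'r_k\big(\psi(e_{k+1})-\psi(e_{k+2})\big),\qquad\text{so}\qquad 2r_{k+1}\le r_k+\tfrac{C'}c\big(\psi(e_{k+1})-\psi(e_{k+2})\big).
\]
Summing over $k$ gives $\sum_kr_k<\infty$, so the sequence has finite length.

If $F$ is strongly convex, then $H_*=\min F$ and $F(\hat z_k)-H_*=O(r_k^2)$. Hence \eqref{eq:three} gives $e_{k+1}\le C''(e_k-e_{k+1})$. Thus $e_k$ decays geometrically, and so does the distance from $z_k$ to the minimizer.
\end{proof}

\subsection{Non-convergence properties}
If $\gamma<0$, Lemma~\ref{lem:dual} provides a cycle whose increments have positive sum, but the function changes at each step. We must realize these functions as restrictions of a single objective, in such a way that the other blocks pass from one to the next by following their own rule.

Fix a piecewise polynomial $C^2$ function $\chi:\R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$, vanishes outside $(-\frac34,\frac34)$, and satisfies $\sum_{k\in\mathbb Z}\chi(\tau-k)=1$. We first normalize the terms at infinity.

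\begin{lemma}\label{lem:cut}
Let $h_j$ be regular and let $\mathcal B$ be a ball. There is a globally subanalytic $C^2$ function that equals $h_j$ on $\mathcal B$, equals $\frac{\ell_0}2\|\cdot\|^2$ outside a larger ball, and has Hessian eigenvalues in a compact subinterval of $(\mu_j,L_j)$.
\end{lemma}

\begin{proof}
Put $\kappa(x)=\chi(\log(1+\|x\|^2)/K)$ and take $\kappa h_j+(1-\kappa)\frac{\ell_0}2\|\cdot\|^2$. The gradient and Hessian of $\kappa$ are $O(K^{-1}(1+\|x\|)^{-1})$ and $O(K^{-1}(1+\|x\|)^{-2})$. The function $h_j$ grows at most quadratically, and its gradient at most linearly. The new Hessian is therefore $\kappa\nabla^2h_j+(1-\kappa)\ell_0I+O(1/K)$, and any large $K$ will do. The function is piecewise analytic on a compact ball and polynomial outside it, hence globally subanalytic.
\end{proof}

The next proposition is the core of the paper. It makes no reference to the method used on the first block. The other blocks perform a rotation, which selects the current function $h_k$. Each of them lowers the objective by only $\delta/m$, and together they compensate the mean increment $\delta$ of the first block.

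\begin{proposition}\label{prop:embed}
Let the points $x_k\in\R^n$ and the regular terms $h_{k,j}$ be $N$-periodic in $k$. Put $h_k=\sum_jh_{k,j}$ and $\mu=\sum_j\mu_j$, and suppose that
\[
\delta=\frac1N\sum_{k=0}^{N-1}\big(h_k(x_{k+1})-h_k(x_k)\big)>0.
\]
Let $\mathcal B$ be a ball containing the points $x_k$, and let $\cN$ be rule {\rm(E)} or any linear method. For every sufficiently large $m$ there are a coercive $C^2$ KL function $F(x,t)$ on $\R^n\times(\R^2)^m$, with Lipschitz gradient, and a nonconstant periodic sequence $\{t_k\}$ with the following properties.
\begin{itemize}
\item[(i)] $F(x,t)-\frac\mu2\|x\|^2$ is strongly convex, and the $m$ blocks of $t$ meet the requirement of $\cN$.
\item[(ii)] For each $t$, the function $F(\cdot,t)$ is a sum of terms in $\cF_{\mu_j,L_j}$. For $t=t_k$, these terms agree with the $h_{k,j}$ on $\mathcal B$ up to constants.
\item[(iii)] With $x=x_{k+1}$ and suitable periodic states, updating the $m$ blocks in turn by $\cN$ takes $t_k$ to $t_{k+1}$.
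\end{itemize}
\end{proposition}

\begin{proof}
Modify the terms as in Lemma~\ref{lem:cut}. By the definition of $\delta$, we can add periodic constants to them so that
\begin{equation}\label{eq:drop}
h_{k+1}(x_{k+1})=h_k(x_{k+1})-\delta\qquad\text{for all }k.
\end{equation}
We may replace $N$ by a large multiple. Identify $\R^2$ with $\C$ and put $\zeta=e^{2\pi\ii/N}$. All $O(\cdot)$ terms below refer to $m\to\infty$ and are uniform in the other indices.

\smallskip
\emph{Step 1: the motion of one block.} We find $\ell>0$, $v\in\C$ and a state $\eta$ such that $\cN$, applied to the function $\ell|y|^2+\Re(\bar vy)$, maps $(1,\eta)$ to $(\zeta,\zeta\eta)$, and
\[
\lambda:=\Re\big(\bar v(1-\zeta)\big)>0.
\]
For rule (E) there is no state, and we take $\ell=1$ and $v=-2\zeta$. For a linear method, split the function into equal parts. The conditions on $(\eta,v)$ then form a square complex linear system whose coefficients are continuous in $\ell$. At $\ell=0$, in terms of the matrices of $\cN$, the system is
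\[
\zeta\eta=A\eta-\bar Bv,\qquad \zeta-1=C_0\eta-\bar Dv.
\]
Take $N$ so large that $\Re T(\zeta)>0$. The system is then nonsingular, with $v=(1-\zeta)/T(\zeta)$ and $\lambda=|v|^2\Re T(\zeta)>0$. By continuity, a solution with $\lambda>0$ exists for small $\ell>0$. We take $2\ell$ below all the upper curvature bounds of $\cN$.

Let $Y\subset\C$ consist of $1$, $\zeta$ and the call points of this step. Put $\sigma=\sqrt{\delta/(m\lambda)}$ and
\[
t_k=\sigma\zeta^k(1,\dots,1),\qquad t(k,l,y)=\sigma\zeta^k(\zeta,\dots,\zeta,y,1,\dots,1),
\]
where $y\in Y$ occupies position $l$. We will construct $F$ so that its gradient in block $l$ satisfies
\begin{equation}\label{eq:target}
\nabla_lF\big(x_{k+1},t(k,l,y)\big)=\sigma\zeta^k(2\ell y+v)\qquad\text{for all }k,\ l\text{ and }y\in Y.
\end{equation}
To this end, decompose
\begin{equation}\label{eq:v}
v=v_\perp-\lambda\frac{\zeta-1}{|\zeta-1|^2},\qquad v_\perp\in\R\,\ii(\zeta-1).
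\end{equation}

\smallskip
\emph{Step 2: a quadratic that supplies $v_\perp$.} Let $\omega_1=2\pi/(Nm)$ and $\omega_2=\omega_1-2\pi/m$, so that $e^{\ii m\omega_1}=e^{\ii m\omega_2}=\zeta$. For weights with $w_1+w_2=\ell$, set
\[
S_b(t)=\sum_{l=1}^me^{\ii l\omega_b}t^l\quad(b=1,2),\qquad Q(t)=\frac\ell2\|t\|^2+\frac{w_1}2|S_1(t)|^2+\frac{w_2}2|S_2(t)|^2.
\]
Summing a geometric progression gives
\begin{equation}\label{eq:S}
S_b(t(k,l,y))=\sigma\zeta^ke^{\ii l\omega_b}\Big(\frac{\zeta-1}{e^{\ii\omega_b}-1}+y-1\Big).
\end{equation}
We have $\nabla_lQ=\ell t^l+\sum_bw_be^{-\ii l\omega_b}S_b$ and $(e^{\ii\omega}-1)^{-1}=-\frac12-\frac\ii2\cot\frac\omega2$. Hence
\[
\nabla_lQ(t(k,l,y))=\sigma\zeta^k\Big(2\ell y-\frac\ell2(1+\zeta)-\frac{\ii\kappa}2(\zeta-1)\Big),\qquad \kappa=\sum_bw_b\cot\frac{\omega_b}2.
\]
Since $1+\zeta\in\R\,\ii(\zeta-1)$, there is a real value of $\kappa$, independent of $m$, for which
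\begin{equation}\label{eq:Q}
\nabla_lQ(t(k,l,y))=\sigma\zeta^k(2\ell y+v_\perp).
\end{equation}
As $\cot\frac{\omega_1}2\sim\frac{Nm}\pi$ and $\cot\frac{\omega_2}2\sim-\frac{Nm}{\pi(N-1)}$, the weights that produce this value satisfy $w_1\to\ell/N$. Both weights are therefore positive for large $m$.

\smallskip
\emph{Step 3: a coupling that supplies the rest of $v$.} For $\vartheta=\varrho e^{2\pi\ii\tau/N}\in\C$, with $\varrho\ge0$ and $\tau\in\R$, define
\[
W(x,\vartheta)=\chi(\varrho-1)\sum_{k\in\mathbb Z}\chi(\tau-k)\big(h_k(x)-\delta(\tau-k)\big)+\big(1-\chi(\varrho-1)\big)h_0(x).
\]
This function is well defined, $C^2$, globally subanalytic and independent of $m$. Its Hessian is bounded, because each $h_k-h_0$ is constant outside a ball. For fixed $\vartheta$, it is a convex combination of the $h_k$ plus a bounded constant, and $W(\cdot,\zeta^k)=h_k$. By \eqref{eq:drop},
\begin{equation}\label{eq:W}
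W(x_{k+1},\vartheta)=h_k(x_{k+1})-\delta(\tau-k)\qquad\text{if }|\varrho-1|<\tfrac14\text{ and }k-\tfrac14<\tau<k+\tfrac54.
\end{equation}

Put $\vartheta(t)=S_1(t)/S_1(t_0)$, so that $\vartheta(t_k)=\zeta^k$. By \eqref{eq:S}, $|S_1(t_0)|^2$ is of exact order $m$, and
\[
\vartheta(t(k,l,y))=\zeta^ke^{\ii(l-1)\omega_1}\big(1+O(1/m)\big).
\]
For large $m$ this point lies in the region of \eqref{eq:W}. There, the derivative of $\tau$ with respect to $t^l$ in a unit direction $e$ is
\[
\frac N{2\pi}\operatorname{Im}\frac{e^{\ii l\omega_1}e}{S_1}=\frac1{m\sigma}\Re\frac{e}{\zeta^k(\zeta-1)}+O\Big(\frac1{m^2\sigma}\Big).
\]
Since $\delta/m=\sigma^2\lambda$, the gradient of $t\mapsto W(x_{k+1},\vartheta(t))$ in block $l$, at the point $t(k,l,y)$, equals
\[
-\sigma\zeta^k\lambda\frac{\zeta-1}{|\zeta-1|^2}+O(\sigma/m).
\]
By \eqref{eq:v} and \eqref{eq:Q}, the function $Q(t)+W(x,\vartheta(t))$ satisfies \eqref{eq:target} up to an error $O(\sigma/m)$.

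\smallskip
\emph{Step 4: removing the error.} Let $\mathcal T$ be the finite set of all points $t(k,l,y)$. Given $t'\in\mathcal T$ and $l$, there is at most one pair $(k\bmod N,y)$ with $t'=t(k,l,y)$, because any coordinate other than the $l$-th determines $\zeta^k$. Let the $l$-th component of $e(t')\in\C^m$ be the corresponding error, or zero if there is no such pair. Then $\|e(t')\|=O(\sigma/\sqrt m)$.

The coordinates of the points of $\mathcal T$ belong to $\sigma\bigcup_k\zeta^kY$. Distinct points are thus at distance at least $2c_0\sigma$, with $c_0>0$ independent of $m$. Set
\[
R(t)=-\sum_{t'\in\mathcal T}\chi\Big(\frac{\|t-t'\|}{c_0\sigma}\Big)\langle e(t'),t-t'\rangle.
\]
The summands have disjoint supports, so $\nabla R(t')=-e(t')$ and $\nabla^2R=O(m^{-1/2})$ in operator norm. Consequently
\[
F(x,t)=Q(t)+W(x,\vartheta(t))+R(t)
\]
satisfies \eqref{eq:target} exactly.

\smallskip
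\emph{Step 5: verification.} The function $F$ is $C^2$, coercive and globally subanalytic, and its Hessian is bounded. Property (ii) follows from the form of $W$.

We have $\nabla^2_{xx}W\succeq(\mu+2\epsilon)I$ for some $\epsilon>0$, and $\nabla^2W$ is bounded. By a Schur complement,
\[
W(x,\vartheta)-\tfrac{\mu+\epsilon}2\|x\|^2+\tfrac K2|\vartheta|^2
\]
is convex for some $K$ independent of $m$. Now $Q$ contains the term $\frac12w_1|S_1(t_0)|^2|\vartheta(t)|^2$, whose coefficient tends to infinity. Also, $\frac\ell2\|t\|^2+R(t)$ is $\frac\ell2$-strongly convex for large $m$. Hence $F-\frac\mu2\|x\|^2$ is strongly convex.

In each block $t^l$, the Hessians of $Q$, $W$ and $R$ are $2\ell I$, $O(1/m)$ and $O(m^{-1/2})$, respectively. The restriction of $F$ to that block, split into equal parts if $\cN$ is linear, therefore meets the requirement of $\cN$. This proves (i).

Finally, let $x=x_{k+1}$, and suppose that blocks $1,\dots,l-1$ have been updated and that block $l$ has state $\sigma\zeta^k\eta$. By \eqref{eq:target}, the step found in Step~1, multiplied by $\sigma\zeta^k$, satisfies the equations that define the update of block $l$. That update is unique. Block $l$ thus moves to $\sigma\zeta^{k+1}$, with state $\sigma\zeta^{k+1}\eta$, and (iii) follows.
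\end{proof}

We can now prove the converse of Theorem~\ref{thm:conv}.

\begin{theorem}\label{thm:cycle}
Let $\cM$ be a linear method with $\gamma<0$, and let $\cN$ be rule {\rm(E)} or any linear method, possibly $\cM$. For every sufficiently large $m$, consider Algorithm~\ref{alg} with $\cM$ on the first block and $\cN$ on $m$ further blocks. There are an admissible coercive $C^2$ KL objective with Lipschitz gradient and an initialization for which the iterates and states are periodic and no block is constant. If all the bounds $\mu_j$ of $\cM$ are zero, the objective can be taken strongly convex.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:dual}, with $c=0$, gives a regular cycle with $\sum_k\Delta_k>0$. In particular, $\{x_k\}$ is not constant. Apply Proposition~\ref{prop:embed} with a ball that contains all iterates and call points of the cycle in its interior. By (ii) and the uniqueness of the step, $\cM$ maps $(x_k,\xi_k)$ to $(x_{k+1},\xi_{k+1})$ when $t=t_k$. By (iii), the other blocks then move to $t_{k+1}$. The last claim is (i) with $\mu=0$.
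\end{proof}

With the line search rule of \cite{source}, one further block is enough, and the margin acquires a quantitative meaning.

\begin{theorem}\label{thm:two}
Let $\Omega$ be a polytope with more than one point. Consider Algorithm~\ref{alg} with a linear method $\cM$ on a block $x$, and rule {\rm(P)}, with any fixed parameters, on a block $\theta\in\Omega$.
\begin{itemize}
\item[(i)] If $\gamma<0$, there is a nonconstant periodic orbit on an admissible coercive KL problem.
\item[(ii)] Let $r_k$ be the residuals of $\cM$. Let $C_*\in[0,\infty]$ be the least constant such that
\[
\sum_kr_k^2\le C_*\big(F(z_0)-\inf F\big)
\]
for all admissible problems and all initializations with $\xi_0=0$. Then $C_*=1/\gamma$ if $\gamma>0$, and $C_*=\infty$ if $\gamma\le0$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $J\ge2$ consecutive regular steps, with terms modified as in Lemma~\ref{lem:cut}, and a number $\delta>0$. Choose distinct points $\theta_0,\dots,\theta_{J-1}\in\Omega$, with indices taken modulo $J$. Let $\pi_k(\theta)$ be proportional to $\prod_{l\ne k}\|\theta-\theta_l\|^2$, normalized so that $\sum_k\pi_k=1$. These are smooth rational functions with values in $[0,1]$. We have $\pi_k(\theta_k)=1$ and $\pi_k(\theta_l)=0$ for $l\ne k$, so their gradients vanish at every $\theta_l$. Define
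\[
F(x,\theta)=\sum_{k=0}^{J-1}\pi_k(\theta)\Big(h_k(x)-\frac1{\alpha_\theta}\langle\theta_{k+1}-\theta_k,\theta-\theta_k\rangle\Big)+\iota_\Omega(\theta).
\]
This problem is admissible, coercive and KL, and $F(\cdot,\theta_k)=h_k$. At $\theta_k$, rule (P) computes $\hat\theta=\theta_{k+1}$.

Take the points so close that $\nu\|\theta_{k+1}-\theta_k\|^2\le\alpha_\theta\delta$, and so that the affine terms above are bounded by $1$ on $\Omega$. Whenever \eqref{eq:drop} holds for the index $k$, the unit step is then accepted, and the scheme moves from $(x_k,\theta_k)$ to $(x_{k+1},\theta_{k+1})$. For (i), apply this to a cycle with positive mean increment $\delta$, with constants added so that \eqref{eq:drop} holds for all $k$.

For (ii), summing \eqref{eq:merit} gives $C_*\le1/\gamma$ when $\gamma>0$, because (P) does not increase $F$. Conversely, let $c>\max\{\gamma,0\}$. Lemma~\ref{lem:dual} gives a regular cycle with $\xi_0=0$ and some period $N$, such that $\sum_k\Delta_k>-cS$, where $S=\sum_kr_k^2>0$ and the sums run over one period. Repeat it $K$ times, put $J=KN$ and $\delta=1/J$, and add constants so that \eqref{eq:drop} holds for $k<J-1$. Then
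\[
h_k(x_k)\ge F(z_0)-cKS-O(1),\qquad \inf h_k\ge h_k(x_k)-O(1),
\]
with constants independent of $k$ and $K$. Hence $F(z_0)-\inf F\le cKS+O(1)$, while the squared residuals sum to at least $KS$. Letting $K\to\infty$ gives $C_*\ge1/c$, and the claim follows.
\end{proof}

We summarize the results as follows.

\begin{corollary}\label{cor:main}
For a linear method $\cM$, exactly one of the following alternatives holds.
\begin{itemize}
\item[(A)] There is a quadratic form $V=\langle P,G(\cdot)\rangle$ such that no step of $\cM$ increases $h(x)+V(\xi)$.
\item[(B)] On some admissible problem, the scheme with $\cM$ on one block and rule {\rm(E)} on the others has a periodic orbit of iterates and states along which the other blocks move.
\end{itemize}
If all $\mu_j=0$ and $\gamma\ne0$, the following statements are equivalent. In them, convergence is meant for every number of blocks, every dimension and every initialization.
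\begin{itemize}
\item[(a)] $\gamma>0$.
\item[(b)] Using $\cM$ on every block converges on all admissible smooth strongly convex problems.
\item[(c)] Using $\cM$ on one block and {\rm(E)} on the others converges on all admissible smooth strongly convex problems.
\item[(d)] Every scheme that combines $\cM$ with {\rm(E)}, {\rm(P)} and methods of positive margin converges to a stationary point on all admissible coercive KL problems.
\end{itemize}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:dual}, (A) holds if and only if $\gamma\ge0$. If $\gamma<0$, Theorem~\ref{thm:cycle} gives (B). Under (A), the quantity $F+V$ never increases, and it decreases strictly whenever a block with rule (E) moves. This excludes (B). The equivalences follow from Theorems~\ref{thm:conv} and~\ref{thm:cycle}.
\end{proof}

\section{Applications}\label{sec:app}

In this section we write $d=x^+-x$.

\medskip
\paragraph{\textit{The Plug-and-Play scheme}}
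Consider \eqref{eq:frb}, a variant of the method in \cite{MT}, with $\alpha>0$ and $\rho\ge0$. If $\nabla\phi$ is $L$-Lipschitz, the convergence theorem of \cite{source} requires $2L(\alpha+\rho)<1$. When $f(\cdot,\theta)$ is convex, as it is in blind super-resolution, the exact range is larger.

\begin{proposition}
In \eqref{eq:blind}, let $\nabla f$ be locally Lipschitz, $f(\cdot,\theta)$ convex and $\nabla\phi$ $L$-Lipschitz. Let the objective be KL and bounded from below. If $L(\alpha+2\rho)<2$, every bounded sequence generated by \eqref{eq:frb} and rule {\rm(P)} converges to a stationary point. If $L(\alpha+2\rho)\ge2$, convergence can fail even when the objective is strongly convex in $x$.
\end{proposition}

\begin{proof}
We use the classes $\cF_{-L,L}$ and $\cF_{0,\infty}$. The subgradient of $f(\cdot,\theta)$ at $x^+$ is
\[
-\frac d\alpha-\nabla\phi(x)+\frac\rho\alpha\big(\nabla\phi(x-\xi)-\nabla\phi(x)\big).
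\]
Convexity and the descent lemma give
\[
\Delta\le-\Big(\frac1\alpha-\frac L2\Big)\|d\|^2+\frac{\rho L}\alpha\|\xi\|\|d\|.
\]
On a balanced step $\|\xi\|=\|d\|$, and $r=O(\|d\|)$. So $\gamma>0$ if $L(\alpha+2\rho)<2$, and Theorem~\ref{thm:conv} applies. For $f=0$ and $\phi(x)=\frac L2x^2$, the characteristic polynomial of \eqref{eq:frb} takes the value $2-L(\alpha+2\rho)$ at $-1$. If this value is not positive, there is a real root at most $-1$.
\end{proof}

For the values $\alpha=1.34$ and $\rho=0.5$ used in \cite{source}, the admissible Lipschitz constant rises from about $0.27$ to about $0.85$.

\medskip
\paragraph{\textit{Inertial methods with arbitrary memory}}
Let $h\in\cF_{\mu,L}$ with $L<\infty$, let $g\in\cF_{0,\infty}$, and let $\xi_1,\dots,\xi_q$ be the last $q$ displacements, the most recent first. For $\alpha>0$, consider
\begin{equation}\label{eq:inertial}
x^+=\prox_{\alpha g}\Big(x+\sum_la_l\xi_l-\alpha\nabla h(y)\Big),\qquad y=x+\sum_lb_l\xi_l.
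\end{equation}
Put $a(\zeta)=1-\sum_la_l\zeta^l$ and $b(\zeta)=1-2\sum_lb_l\zeta^l$. Assumption~\ref{ass:method} holds if $a$ has no zero in the closed unit disc, which we assume. We need a sharp form of the descent lemma.

\begin{lemma}\label{lem:three}
Given $x,x^+,y$, put $e=x^++x-2y$. The maximum of $h(x^+)-h(x)-\langle\nabla h(y),d\rangle$ over $h\in\cF_{\mu,L}$ is
\[
\Psi(d,e)=\frac{L+\mu}4\langle d,e\rangle+\frac{L-\mu}8\inf_{\kappa\ge1}\big(\kappa\|d\|^2+\kappa^{-1}\|e\|^2\big).
\]
\end{lemma}

\begin{proof}
Translating, subtracting a quadratic and rescaling, we may assume that $\mu=0$, $L=1$, $y=0$, $h(0)=0$ and $\nabla h(0)=0$. Put $u=\nabla h(x)$ and $u^+=\nabla h(x^+)$. By \eqref{eq:interp}, the difference $h(x^+)-h(x)$ is at most each of
\[
\langle u^+,d\rangle-\tfrac12\|u^+-u\|^2\qquad\text{and}\qquad\langle u^+,x^+\rangle-\tfrac12\|u^+\|^2-\tfrac12\|u\|^2.
\]
Average these with weights $\tau=\frac{\kappa-1}{\kappa+1}$ and $1-\tau$, and maximize over $u$ and $u^+$. The resulting bound is
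\[
\frac{\|x^+-\tau x\|^2}{2(1-\tau^2)}=\frac14\langle d,e\rangle+\frac18\big(\kappa\|d\|^2+\kappa^{-1}\|e\|^2\big).
\]
If $\|e\|\ge\|d\|$, the infimum of these bounds is $\frac14(\langle d,e\rangle+\|d\|\|e\|)$. When it is nonzero, it is attained by $h=\frac12\langle w,\cdot\rangle^2$, with $w$ the unit bisector of $d$ and $e$; otherwise take $h=0$. If $\|e\|<\|d\|$, then $\langle x^+,x\rangle<0$ and the infimum is $\frac12\|x^+\|^2$. It is attained by $h=\frac12\max\{\langle w,\cdot\rangle,0\}^2$ with $w=x^+/\|x^+\|$.
\end{proof}

\begin{proposition}\label{prop:freq}
The margin of \eqref{eq:inertial} has the same sign as $\Gamma=\max_{\kappa\ge1}\min_{|\zeta|=1}\Phi(\kappa,\zeta)$, where
\[
\Phi(\kappa,\zeta)=\frac{\Re a(\zeta)}\alpha-\frac{L+\mu}4\Re b(\zeta)-\frac{L-\mu}8\Big(\kappa+\frac{|b(\zeta)|^2}\kappa\Big).
\]
The same is true of the one-term method obtained by setting $g=0$.
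\end{proposition}

\begin{proof}
By the convexity of $g$ and Lemma~\ref{lem:three},
\begin{equation}\label{eq:inc}
\Delta\le-\frac1\alpha\Big\langle d-\sum_la_l\xi_l,\,d\Big\rangle+\Psi\Big(d,\,d-2\sum_lb_l\xi_l\Big).
\end{equation}
For any prescribed $\xi$ and $d$, equality is attained with $g=0$: take the extremal $h$, and add a linear function so that the step has displacement $d$.

On a cycle, \eqref{eq:inc} with the optimal $\kappa$ and Parseval's identity give $\sum_k\Delta_k\le-\Gamma\sum_k\|d_k\|^2$. Also $\sum_kr_k^2\le C\sum_k\|d_k\|^2$. By Lemma~\ref{lem:dual}, $\Gamma>0$ implies $\gamma>0$, and $\Gamma\ge0$ implies $\gamma\ge0$.

For the converse, note that $\Phi$ is concave in $\kappa$. By the minimax theorem, some probability measure on the unit circle satisfies $\sup_{\kappa\ge1}\int\Phi=\Gamma$. Only finitely many of its moments matter, so by Carath\'eodory's theorem we may take it to consist of atoms $\zeta_1,\dots,\zeta_J$ with weights $\lambda_1,\dots,\lambda_J$. In $\C^J$, put $d=(\sqrt{\lambda_j})_j$ and $\xi_l=(\sqrt{\lambda_j}\,\zeta_j^l)_j$. The new state is the image of $\xi$ under the unitary map $\operatorname{diag}(\bar\zeta_j)$, so the step is balanced. Equality in \eqref{eq:inc} gives $\Delta=-\Gamma$. Hence $\Gamma<0$ implies $\gamma<0$, and $\Gamma\le0$ implies $\gamma\le0$.
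\end{proof}

For instance, if all $b_l=0$, the margin is positive exactly when $\alpha L<2\min_{|\zeta|=1}\Re a(\zeta)$. The effective steplength $\alpha/a(1)$ of such a method is then below $2/L$, however long its memory. For the heavy-ball step with momentum $\beta\in[0,1)$ we recover the condition $\alpha L<2(1-\beta)$, known to be sufficient \cite{SunHB}. By Theorem~\ref{thm:cycle}, the cyclic heavy-ball method has a periodic orbit on a smooth strongly convex function, with sufficiently many blocks, as soon as $\alpha L>2(1-\beta)$.

\medskip
\paragraph{\textit{Douglas--Rachford updates}}
Proposition~\ref{prop:embed} also applies to solvers outside Assumption~\ref{ass:method}. Consider one Douglas--Rachford step per sweep,
\[
y_k=\prox_{\alpha h_k}(s_k),\qquad x_{k+1}=\prox_{\alpha g}(2y_k-s_k),\qquad s_{k+1}=s_k+x_{k+1}-y_k,
\]
where $h_k$ is the current smooth part and $x_{k+1}$ is passed to the other blocks. On a single strongly convex problem this method converges for every $\alpha>0$ \cite{LM}.

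\begin{proposition}
Let $\alpha,L>0$ be arbitrary, and let $g=\iota_{[0,\infty)}$. There is a smooth strongly convex function, with $L$-Lipschitz partial gradient in a scalar block $x\ge0$, on which this update of $x$, alternated with exact minimization of sufficiently many other blocks, has a nonconstant periodic orbit.
\end{proposition}

\begin{proof}
For $k=0,1,2,3$ take
\[
(s_k)=(1,5,3,2),\qquad(y_k)=(-4,3,2,1),\qquad(x_k)=(0,0,1,1),
\]
extended periodically. Put $h_k(y)=\frac1\alpha(s_k-y_k)y+\frac\epsilon2(y-y_k)^2$, with $0<\epsilon<L$. Direct substitution shows that these sequences satisfy the recursion. The increments $h_k(x_{k+1})-h_k(x_k)$ sum to $1/\alpha+O(\epsilon)$, which is positive for small $\epsilon$. Apply Proposition~\ref{prop:embed} with the single class $\cF_{0,L}$, with rule (E), and with a ball containing all $x_k$ and $y_k$ in its interior. Adding $g(x)$ to the objective does not affect the updates of the other blocks.
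\end{proof}

\section{Conclusions}\label{sec:concl}

For linear methods satisfying Assumption~\ref{ass:method}, the suitability of a solver for a block-coordinate scheme can be tested on one step of that solver alone. A positive margin gives a quadratic merit function and convergence in any mixture covered by Theorem~\ref{thm:conv}. A negative margin gives periodic orbits, on strongly convex objectives when the terms are convex. Convergence at margin zero remains open, as does the case of coefficients that vary with the iteration. It also remains open how much the admissible range grows for convex objectives with a fixed number of blocks, or for splittings in which some terms do not depend on the other blocks.

\begin{thebibliography}{99}
\bibitem{ABS} H. Attouch, J. Bolte, and B. F. Svaiter, \emph{Convergence of descent methods for semi-algebraic and tame problems}, Math. Program. 137 (2013).
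\bibitem{BDLS} J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, \emph{Clarke subgradients of stratifiable functions}, SIAM J. Optim. 18 (2007).
\bibitem{BST} J. Bolte, S. Sabach, and M. Teboulle, \emph{Proximal alternating linearized minimization for nonconvex and nonsmooth problems}, Math. Program. 146 (2014).
\bibitem{BLPPR} S. Bonettini, I. Loris, F. Porta, M. Prato, and S. Rebegoldi, \emph{On the convergence of a linesearch based proximal-gradient method for nonconvex optimization}, Inverse Problems 33 (2017).
\bibitem{source} M. Cannas, A. Mariottini, L. Massacesi, F. Porta, S. Rebegoldi, and A. Sebastiani, \emph{Plug-and-Play blind super-resolution of real MRI images for improved multiple sclerosis diagnosis}, arXiv:2603.03876.
\bibitem{DT} Y. Drori and M. Teboulle, \emph{Performance of first-order methods for smooth convex minimization: a novel approach}, Math. Program. 145 (2014).
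\bibitem{GDT} B. Goujaud, A. Dieuleveut, and A. Taylor, \emph{Counter-examples in first-order optimization: a constructive approach}, arXiv:2303.10503.
\bibitem{GTD} B. Goujaud, A. Taylor, and A. Dieuleveut, \emph{Provable non-accelerations of the heavy-ball method}, arXiv:2307.11291.
\bibitem{riddles} B. Goujaud, A. Taylor, and A. Dieuleveut, \emph{Open problem: two riddles in heavy-ball dynamics}, arXiv:2502.19916.
\bibitem{GSS} E. Gur, S. Sabach, and S. Shtern, \emph{Convergent nested alternating minimization algorithms for nonconvex optimization problems}, Math. Oper. Res. 48 (2023).
\bibitem{KGHN} Y. Kamri, F. Glineur, J. M. Hendrickx, and I. Necoara, \emph{On the worst-case analysis of cyclic block coordinate descent type algorithms}, arXiv:2507.16675.
\bibitem{LRP} L. Lessard, B. Recht, and A. Packard, \emph{Analysis and design of optimization algorithms via integral quadratic constraints}, SIAM J. Optim. 26 (2016).
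\bibitem{LM} P.-L. Lions and B. Mercier, \emph{Splitting algorithms for the sum of two nonlinear operators}, SIAM J. Numer. Anal. 16 (1979).
\bibitem{MT} Y. Malitsky and M. K. Tam, \emph{A forward-backward splitting method for monotone inclusions without cocoercivity}, SIAM J. Optim. 30 (2020).
\bibitem{Ochs} P. Ochs, \emph{Unifying abstract inexact convergence theorems and block coordinate variable metric iPiano}, SIAM J. Optim. 29 (2019).
\bibitem{PVT} D. Pasechnyuk-Vilensky and M. Tak\'a\v{c}, \emph{Two answers on heavy-ball dynamics}, arXiv:2610.09912.
\bibitem{PockSabach} T. Pock and S. Sabach, \emph{Inertial proximal alternating linearized minimization (iPALM) for nonconvex and nonsmooth problems}, SIAM J. Imaging Sci. 9 (2016).
\bibitem{Powell} M. J. D. Powell, \emph{On search directions for minimization algorithms}, Math. Program. 4 (1973).
\bibitem{SunYe} R. Sun and Y. Ye, \emph{Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version}, Math. Program. 185 (2021).
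\bibitem{SunHB} T. Sun, P. Yin, D. Li, C. Huang, L. Guan, and H. Jiang, \emph{Non-ergodic convergence analysis of heavy-ball algorithms}, arXiv:1811.01777.
\bibitem{THG} A. B. Taylor, J. M. Hendrickx, and F. Glineur, \emph{Smooth strongly convex interpolation and exact worst-case performance of first-order methods}, Math. Program. 161 (2017).
\bibitem{TVL} A. Taylor, B. Van Scoy, and L. Lessard, \emph{Lyapunov functions for first-order methods: tight automated convergence guarantees}, ICML (2018).
\bibitem{UBTG} M. Upadhyaya, S. Banert, A. B. Taylor, and P. Giselsson, \emph{Automated tight Lyapunov analysis for first-order methods}, Math. Program. 209 (2025).
\bibitem{Willems} J. C. Willems, \emph{Dissipative dynamical systems, Part I: General theory}, Arch. Rational Mech. Anal. 45 (1972).
\bibitem{XuYin} Y. Xu and W. Yin, \emph{A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion}, SIAM J. Imaging Sci. 6 (2013).
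\end{thebibliography}

\end{document}
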